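# Sharp Bounds for Hiding COUNT from Exact Moments: The Unbalanced Prouhet–Tarry–Escott Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hidden web database can disguise its size by returning each tuple for several search queries. Jin et al. reduced the design of such a defense to an unbalanced Prouhet–Tarry–Escott problem: find two sequences of positive integers whose lengths differ by a factor $\gamma$ and whose first $h-1$ power sums are equal. They gave a solution for $h=3$ and left larger $h$ open. In this paper, we determine the asymptotic cost of solving these equations exactly. For fixed $\gamma>1$ and $\theta=1-1/\gamma$, the smallest solution has sum $\exp((1+o(1))\sqrt{2\theta h\ln h})$, whereas the classical balanced problem has solutions of polynomial size. We also find the trade-off between the number of terms and the largest term, for all lengths above a fixed power of $h$. As a consequence, $(1+o(1))\ln^2m/(4\theta\ln\ln m)$ exact frequency moments are necessary and sufficient to determine the number of distinct values in a column of at most $m$ rows within a factor $\gamma$. The impossibility results rest on congruences modulo small primes. Our main technical result is a rounding theorem which shows that, to leading order, these congruences are the only obstruction.

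## 1. INTRODUCTION

### 1.1 Problem Definition and Motivation

Many statistics of a database are power sums $F_j=a_1^j+\cdots+a_n^j$ of a sequence of positive integers whose length $n$ is the quantity of interest. We give two examples.

**Example 1:** Under *randomized generalization* [15], a hidden database returns its $i$-th tuple for $a_i$ different values of a mandatory attribute, such as ZIP code. The expected overlap of $j$ random query answers is determined by $F_1,\dots,F_j$. The owner wants these overlaps not to reveal COUNT(\*), which is $n$.

**Example 2:** If the $i$-th distinct value of a column occurs $a_i$ times, then $F_j$ is the $j$-th frequency moment [1], i.e., the size of the $j$-fold self-join on that column. Here $n$ is COUNT(DISTINCT).

In both cases, we ask whether two sequences can agree on $F_1,\dots,F_{h-1}$ while their lengths differ by a factor $\gamma$. Jin et al. [15] recognized this as a variant of the Prouhet–Tarry–Escott (P-T-E) problem. They asked for solutions with arbitrary $\gamma$, small terms and large $h$, and posed the case $h>3$ as an open problem. Two existing theories each address a part of it.

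1. Approximate inclusion–exclusion [17] and related work [6, 11] allow each integer to occur with a *real* multiplicity. For fixed $\gamma$, terms of size $\Theta(h^2)$ are then necessary and sufficient. Clearing denominators gives integer solutions, but does not tell us how many tuples are needed.

2. The pigeonhole principle solves the classical P-T-E problem with polynomially many terms of polynomial size [7]. It does not produce a constant ratio between the lengths.

A database has a limited number of indivisible tuples, so it must meet both requirements at once. Our objective is to find what this costs.

### 1.2 Highlights of Proposed Approach

Integrality changes the answer. For a prime $p$, the first $h-1$ moments determine the number of terms not divisible by $p$, modulo roughly $p^{h/p}$. If this modulus exceeds $n$, they determine the number itself. That happens for the primes up to about

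$$y=\frac{h}{\ln n}\,\ln\frac{h}{\ln n}.$$

Each such prime must then divide at least a fraction $\theta=1-1/\gamma$ of the longer sequence, whose terms must therefore be about $e^{\theta y}$ or larger. This argument adapts one that Boyd [9] used for polynomials with coefficients $\pm1$.

Most of the paper proves the converse. We encode a solution as an integer polynomial divisible by $(x-1)^h$. We show that a *real* polynomial with suitable support can be rounded to such a polynomial if it vanishes to order $h$ at certain roots of unity of degree at most about $y$. We then build a real polynomial of this kind whose exponents each use only a fraction $\theta$ of the primes involved. This attains the bound, including its leading constant.

Our results concern the exact equations of [15]. They do not bound the number of search queries an attacker needs, and the lower bound does not apply to defenses that match moments only approximately. The construction is an existence proof with large constants.

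### 1.3 Summary of Contributions

For fixed $\gamma>1$, we prove the following.

- With at most $n$ terms per sequence, the least possible largest term $L$ satisfies $\ln L=(1\pm\varepsilon)\theta y+O(\ln h)$, provided that $n\ge h^C$ for a constant $C=C(\gamma,\varepsilon)$ (Theorem 4.3). The upper bound holds for a family containing *every* length in a range of ratio $\gamma$.
- The least sum of a solution is $\exp((1+o(1))\sqrt{2\theta h\ln h})$. Equivalently, $(1+o(1))\ln^2m/(4\theta\ln\ln m)$ exact moments are needed to determine COUNT(DISTINCT) within a factor $\gamma$ on at most $m$ rows (Theorem 5.2).
- For $u$ sets whose union has at most $n$ elements, $(1+o(1))\ln n\ln u/(\theta\ln\ln u)$ exact inclusion–exclusion sums are needed to determine the size of the union within a factor $\gamma$, provided that $\ln\ln n=o(\ln u)$ and $\ln\ln u=o(\ln n)$ (Theorem 5.1). For general probability spaces, the answer is $\Theta(\sqrt u)$ [17].

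The theorems also give the sharp dependence on $\gamma$ as $\gamma\to1$, within the ranges stated there.

We fix notation in §2, prove the lower bound in §3, and give the construction in §4. §5 derives the number of moments needed. Related work and conclusions are in §6 and §7, and the proofs are in the appendix.

## 2. PRELIMINARIES

### 2.1 Model of Degree Sequences

Consider $u$ attribute values that may be generalized to one another, such as the ZIP codes of a city. Each tuple is returned for a subset of these values that includes its own. The size of the subset is the *degree* of the tuple, and the owner may choose any degree in $\{1,\dots,u\}$.

A *degree sequence* is a nonempty finite multiset $\{a_i\}$ of positive integers. We write

$$F_j=\sum_i a_i^j,\qquad S_j=\sum_i\binom{a_i}{j}.$$

The number $S_j$ is the sum of the sizes of all $j$-wise intersections of the $u$ query answers. The lists $F_1,\dots,F_{h-1}$ and $S_1,\dots,S_{h-1}$ determine each other.

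### 2.2 Objective of Aggregate Suppression

Two degree sequences are *$h$-equivalent* if they agree on $F_1,\dots,F_{h-1}$. This is condition (5) of [15]. Throughout, $h\ge2$ and $\gamma>1$, and we write $\theta=1-1/\gamma$.

**DEFINITION 1.** *An $(h,\gamma)$-pair consists of two $h$-equivalent degree sequences whose lengths have ratio at least $\gamma$. An $(h,\gamma)$-design is a family of pairwise $h$-equivalent degree sequences, one of each length $n_0,n_0+1,\dots,n_1$, where $n_1\ge\gamma n_0$.*

Every design contains a pair. We prove lower bounds for pairs and upper bounds for designs.

### 2.3 Measures of Cost

The *length* of a pair or design is that of its longest sequence. It counts the tuples required. The *height* is the largest degree, which measures the loss of search utility. The *volume* is the common value of $F_1$. It is the number of query–tuple matches in Example 1 and the number of rows in Example 2.

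### 2.4 Running Example

For $\gamma=2$, the solution of [15] is

$$\{3,3,3,3,3\}\qquad\text{and}\qquad\{1,1,1,1,1,1,1,1,1,6\}.$$

Both sequences have $F_1=15$ and $F_2=45$. They form a $(3,2)$-pair of length 10, height 6 and volume 15.

### 2.5 Existing Tools

For $P=\sum_jc_jx^j$, let $\|P\|=\sum_j|c_j|$. All distances between polynomials are in this norm. The *support* of $P$ is $\{j:c_j\ne0\}$. Differentiating at 1 shows that

$$(x-1)^h\mid P\iff\sum_jc_jf(j)=0\ \text{ for every polynomial } f \text{ of degree less than } h.\tag{1}$$

We call an integer polynomial divisible by $(x-1)^h$ a *P-T-E polynomial*.

We write $\Phi_d$ for the $d$-th cyclotomic polynomial, $\varphi$ for Euler's function, $\Lambda$ for von Mangoldt's function, and $\vartheta(y)=\sum_{p\le y}\ln p$. The letter $p$ always denotes a prime. Besides $\vartheta(y)\sim y$ and $\varphi(d)=d^{1-o(1)}$, we use four classical results.

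- **Fleck's congruence** (see [14]). For $j\ge1$, the integer $f_p(j)=\sum_{0\le i\le j,\ p\mid i}(-1)^i\binom ji$ is divisible by $p^{\lfloor(j-1)/(p-1)\rfloor}$.
- **Cyclotomic resultants** [3]. For $d<e$, the value of $\ln|\mathrm{Res}(\Phi_d,\Phi_e)|$ is $\varphi(d)\Lambda(e/d)$ if $d\mid e$, and 0 otherwise.
- **Minkowski's theorem** [18, Theorem I.5.3]. Assign $c_\tau>0$ to each complex embedding $\tau$ of a number field, with $c_\tau=c_{\bar\tau}$. If $\prod_\tau c_\tau$ exceeds the square root of the absolute value of the discriminant, then some nonzero integer $\alpha$ of the field has $|\tau\alpha|<c_\tau$ for all $\tau$.
- **Markov's inequality.** On an interval of length $s$, a polynomial $f$ of degree at most $h$ satisfies $\max|f'|\le(2h^2/s)\max|f|$.

## 3. COUNTING MODULO PRIMES

### 3.1 Basic Idea

Let $N_p$ be the number of degrees not divisible by $p$. In the running example, the two values of $N_2$ are 5 and 9, which agree modulo 4. The two values of $N_3$ are 0 and 9, which agree modulo 3.

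To explain this, apply Newton's interpolation formula to the indicator of $p\nmid a$ and sum over the degrees. The result is $N_p=\sum_{j\ge1}(-1)^{j-1}f_p(j)S_j$. By Fleck's congruence,

$$N_p\equiv\sum_{j=1}^{h-1}(-1)^{j-1}f_p(j)\,S_j\pmod{p^{\lfloor(h-1)/(p-1)\rfloor}}.\tag{2}$$

### 3.2 Algorithm PRIME-COUNT and Its Guarantee

PRIME-COUNT takes $S_1,\dots,S_{h-1}$ as input. For every prime $p\le h$, it computes the least nonnegative residue of the right side of (2). It outputs the largest of these residues, $\hat n$.

**THEOREM 3.1.** *Consider a degree sequence of length $n'\le n$ and geometric mean $g$. If $z'=h/\ln(nh)\ge3$, then*

$$\Bigl(1-\frac{\ln g}{\vartheta(z'\ln z')}\Bigr)n'\le\hat n\le n'.$$

*The inequality $\hat n\le n'$ holds without the condition on $z'$.*

The proof is in Appendix B. Both sequences of a pair produce the same output, which is at most the shorter length. This gives our lower bound.

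**COROLLARY 3.1.1.** *If an $(h,\gamma)$-pair has length at most $n$ and $z'=h/\ln(nh)\ge3$, then the geometric mean $g$ of its longer sequence satisfies $\ln g\ge\theta\,\vartheta(z'\ln z')$.*

## 4. RG-ROUND

We now develop RG-ROUND, a construction that matches Corollary 3.1.1. It has an accuracy parameter $\eta$, where $1/\eta\ge10$ is an integer. Put

$$B=h^3,\qquad M=4B^{2+30/\eta}.$$

For fixed $\eta$, both are polynomial in $h$.

### 4.1 From Real Solutions to Integer Solutions

Rounding coefficients one at a time destroys the moment equations. Moreover, our solutions may be far taller than they are long, so the rounding error must not grow in proportion to the height. We therefore work on sparse supports.

A *tree of scales* is a finite set $\mathcal T$ of positive integers that contains 1, and in which every $q>1$ has a parent $q/p\in\mathcal T$ for some prime $p<B$. Its support set is

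$$X(\mathcal T)=\{qj:q\in\mathcal T,\ 0\le j<M\}.$$

For a finite set $\mathcal D$ of positive integers, let $G_{\mathcal D}=\prod_{d\in\mathcal D}\Phi_d^{\,h}$. We call $\mathcal D$ *$Y$-bounded* if it contains 1, is closed under taking divisors, and has $d<B$ and $\varphi(d)\le Y$ for all $d\in\mathcal D$.

**THEOREM 4.1.** *Let $h\ge10$, and let $z$ be sufficiently large in terms of $\eta$. There is a $((1+3\eta)z\ln z)$-bounded set $\mathcal D$ with the following property. For every tree of scales $\mathcal T$, every real multiple of $G_{\mathcal D}$ supported on $X(\mathcal T)$ is within distance $|\mathcal T|M^2e^{h/z}$ of a P-T-E polynomial supported on $X(\mathcal T)$.*

The proof, in Appendix C, starts with a product of cyclotomic polynomials whose multiples are easy to round. It removes factors for as long as rounding remains possible. A factor can survive only if its resultant with the others is large, and a maximum principle then bounds the degrees of all surviving factors.

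### 4.2 Sharing the Primes Among the Tuples

In a P-T-E polynomial, the constant term is the difference between the two lengths, and half the norm is the greater length. We thus need a real multiple of $G_{\mathcal D}$ with constant term 1 and norm below $2/\theta$.

For intuition, take $\theta=1/2$ and suppose that $\mathcal D$ consists of 1 and some primes. Split the primes into two classes with nearly equal products $q_1$ and $q_2$. Suppose that $U$ has no constant term and has norm close to 1. Suppose also that, to order $h$, it equals 1 at $x=1$ and vanishes at the other roots of $G_{\mathcal D}$. Then

$$1-U(x^{q_1})-U(x^{q_2})+U(x)$$

is a multiple of $G_{\mathcal D}$ with norm at most about 4. Each substitution uses only half of the primes. The next theorem extends this idea to other ratios and to composite orders.

**THEOREM 4.2.** *Let $h$ and $Y$ be sufficiently large in terms of $\eta$, let $\mathcal D$ be $Y$-bounded, and suppose that*

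$$\frac{16\ln^5(3Y)}{\eta^3Y}\le\theta\le\frac1{1+2\eta}.$$

*Then there are a tree of scales $\mathcal T$ and a real multiple $v$ of $G_{\mathcal D}$, supported on $X(\mathcal T)$, such that*

$$|\mathcal T|\le8Y^2,\qquad\max\mathcal T\le e^{(1+6\eta)\theta Y},\qquad v(0)=1,\qquad\|v\|\le(2-\eta)/\theta.$$

The proof is in Appendix D.

### 4.3 Algorithm RG-ROUND and Its Optimality

RG-ROUND rounds the multiples $0,v,2v,\dots$ and subtracts each result from a common list of multiplicities. Appendix A gives the steps. Together with Corollary 3.1.1, this yields our main theorem.

**THEOREM 4.3.** *Fix $\gamma_0>1$ and $0<\varepsilon<1$. There is a constant $C$ such that the following holds for all $1<\gamma\le\gamma_0$, $h\ge2$ and $n\ge h^C$. Put $z=\max(3,h/\ln n)$ and $y=z\ln z$.*

*(a) Every $(h,\gamma)$-pair of length at most $n$ has height $L$ with*

$$\ln L\ge(1-\varepsilon)\,\theta y-C.$$

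*The same bound holds for the average degree of its longer sequence.*

*(b) Some $(h,\gamma)$-design of length at most $n$ has height $L$ with*

$$\ln L\le(1+\varepsilon)\,\theta y+C(\ln h+\ln^5y).$$

The proof is in Appendix E. For fixed $\gamma$, a sufficiently large fixed $c$, and $h\to\infty$, three points on the trade-off are as follows.

| Constraint | Optimum |
|---|---|
| length at most $h^c$ | height $\exp(\Theta(h))$ |
| length at most $\exp(\sqrt{\theta h\ln h/2})$ | height $\exp((1+o(1))\sqrt{\theta h\ln h/2})$ |
| height at most $h^c$ | length $\exp(\Theta(h\ln\ln h/\ln h))$ |

Thus an owner can have polynomially many tuples or polynomially bounded degrees, but not both.

## 5. NUMBER OF MOMENTS NEEDED

Let $H(n,u,\gamma)$ be the largest $h$ for which an $(h,\gamma)$-pair of length at most $n$ and height at most $u$ exists. This is the least number of initial sums $S_1,S_2,\dots$ that confine the size of a union of $u$ sets to a range of ratio less than $\gamma$, given that the size is at most $n$.

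**THEOREM 5.1.** *Let $n,u\to\infty$ with $\ln\ln n=o(\ln u)$ and $\ln\ln u=o(\ln n)$. Let $\gamma>1$ be bounded, with $\ln(1/\theta)=o(\min\{\ln n,(\ln u)^{1/5}\})$. Then*

$$H(n,u,\gamma)=(1+o(1))\,\frac{\ln n\,\ln u}{\theta\,\ln(\theta^{-1}\ln u)}.$$

Similarly, let $H(m,\gamma)$ be the largest $h$ for which an $(h,\gamma)$-pair of volume at most $m$ exists. This is the number of initial frequency moments needed for COUNT(DISTINCT) on at most $m$ rows.

**THEOREM 5.2.** *Let $m\to\infty$, and let $\gamma>1$ be bounded, with $\ln(1/\theta)=o((\ln m)^{1/5})$. Then*

$$H(m,\gamma)=(1+o(1))\,\frac{\ln^2m}{4\theta\,\ln(\theta^{-1}\ln m)}.$$

*For fixed $\gamma$ and $h\to\infty$, the least volume of an $(h,\gamma)$-pair is $\exp((1+o(1))\sqrt{2\theta h\ln h})$.*

Both theorems are proved in Appendix F. Their upper bounds on $H$ come from PRIME-COUNT. In these ranges, therefore, no estimator can use fewer initial moments than PRIME-COUNT by a constant factor, whatever its running time.

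## 6. RELATED WORK

**Moment Matching with Real Weights:** Linial and Nisan [17] and Kahn, Linial and Samorodnitsky [16] studied how well low-order intersections approximate the probability of a union. The corresponding problem for polynomials with a large constant term is treated in [6, 11]. Raskhodnikova et al. [19] used proportional moments to prove sampling lower bounds for distinct elements; see also [20]. These moment-matching bounds do not optimize the length of an exact integer solution. If every *individual* intersection size is known, then orders up to $1+\log_2n$ determine a finite union exactly (see [16] and [13, Proposition 7.1]), and Gao and Gao [13] study the query complexity of that model. We observe only one number for each order.

**P-T-E Solutions and Roots of Unity:** The classical problem is surveyed in [7]. Choudhry [10] studied unequal numbers of terms for small degrees. It is known that an integer polynomial with small coefficients and a high-order zero at 1 must vanish at other roots of unity [2, 5, 8, 9]. Boyd [9] deduced a superpolynomial degree bound for coefficients $\pm1$, and his argument is the closest precursor of §3. Theorem 4.1 goes in the converse direction. Its proof uses Babai's nearest-plane rounding [4]. It also resembles the theory of approximation by integer polynomials [12], in which a finite set of algebraic points forms the obstruction.

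## 7. CONCLUSION

We have determined, to leading order in the exponent, the cost of hiding a COUNT from exact moments within a fixed factor. This gives an asymptotic answer to the design problem of [15] and a sharp form of approximate inclusion–exclusion for finite sets. Our results leave open the trade-off for lengths below $h^C$, the removal of the term $\ln^5y$, and the efficient computation of optimal designs.

## 8. REFERENCES

[1] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 58, 1999.

[2] F. Amoroso. Polynomials with prescribed vanishing at roots of unity. *Boll. Un. Mat. Ital. B*, 9, 1995.

[3] T. M. Apostol. Resultants of cyclotomic polynomials. *Proc. AMS*, 24, 1970.

[4] L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 6, 1986.

[5] E. Bombieri and J. D. Vaaler. Polynomials with low height and prescribed vanishing. In *Analytic Number Theory and Diophantine Problems*, Birkhäuser, 1987.

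[6] P. Borwein, T. Erdélyi, and G. Kós. The multiplicity of the zero at 1 of polynomials with constrained coefficients. *Acta Arith.*, 159, 2013.

[7] P. Borwein and C. Ingalls. The Prouhet–Tarry–Escott problem revisited. *Enseign. Math.*, 40, 1994.

[8] P. Borwein and M. J. Mossinghoff. Polynomials with height 1 and prescribed vanishing at 1. *Experiment. Math.*, 9, 2000.

[9] D. W. Boyd. On a problem of Byrnes concerning polynomials with restricted coefficients. *Math. Comp.*, 66, 1997.

[10] A. Choudhry. Equal sums of like powers with minimum number of terms. arXiv:1602.08698.

[11] T. Erdélyi. Coppersmith–Rivlin type inequalities and the order of vanishing of polynomials at 1. arXiv:1406.2560.

[12] L. B. O. Ferguson. *Approximation by Polynomials with Integral Coefficients*. AMS, 1980.

[13] A. Gao and W. Gao. A negative answer to Linial and Nisan's adaptive approximate inclusion–exclusion question and a sharp threshold for model pool selection. arXiv:2612.23797.

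[14] A. Granville. Arithmetic properties of binomial coefficients I. In *Organic Mathematics*, AMS, 1997.

[15] X. Jin, N. Zhang, A. Mone, and G. Das. Randomized generalization for aggregate suppression over hidden web databases. *PVLDB*, 4(11), 2011.

[16] J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 16, 1996.

[17] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10, 1990.

[18] J. Neukirch. *Algebraic Number Theory*. Springer, 1999.

[19] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 39, 2009.

[20] Y. Wu and P. Yang. Sample complexity of the distinct elements problem. arXiv:1612.03375.

# APPENDIX

## A. PSEUDO-CODE OF RG-ROUND

**Algorithm 1** RG-ROUND$(h,\theta,\eta,z_1)$

1. Set $Y=(1+3\eta)z_1\ln z_1$ and $\theta_1=\max\{\theta,\ 16\ln^5(3Y)/(\eta^3Y)\}$.
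2. Take $\mathcal D$ from Theorem 4.1 with $z=z_1$. Take $\mathcal T$ and $v=\sum_jv_jx^j$ from Theorem 4.2 with $\theta_1$ in place of $\theta$. Let $X=X(\mathcal T)$.
3. Set $\Delta=2B|\mathcal T|M^2e^{h/z_1}$ and $A=\lceil2|X|(\Delta+1)/\eta\rceil$.
4. For $j\in X\setminus\{0\}$, set $\beta_j=\lceil A\max(v_j,0)+\Delta\rceil$.
5. For $s=0,\dots,A$, round $sv$ to a P-T-E polynomial $\tilde P_s$ by Theorem 4.1. Set $P_s=\tilde P_s+(s-\tilde P_s(0))P_*$, where $P_*$ is the polynomial constructed in Appendix C.1.
6. For each $s$, output the sequence in which every $j\in X\setminus\{0\}$ occurs $\beta_j-[x^j]P_s$ times.

## B. PROOF OF THEOREM 3.1

By (2), each residue computed by PRIME-COUNT is the least nonnegative residue of $N_p$. It is therefore at most $N_p\le n'$, which gives $\hat n\le n'$.

Now assume $z'\ge3$, and let $p\le z'\ln z'$. Then $p\le h$, because $z'\le h/\ln h$. Also $p/\ln p\le z'$. For $p=2$ this follows from $z'\ge3$, and for $p\ge3$ from the monotonicity of $x/\ln x$. Hence

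$$p^{\lfloor(h-1)/(p-1)\rfloor}>p^{h/p-1}\ge e^{h/z'}/h=n.$$

The residue therefore equals $N_p$, so $N_p\le\hat n$. Thus at least $n'-\hat n$ degrees are divisible by $p$. Summing over these primes gives

$$(n'-\hat n)\,\vartheta(z'\ln z')\le\sum_i\ln a_i=n'\ln g.\qquad∎$$

## C. PROOF OF THEOREM 4.1

Put

$$\ell=h/z,\qquad\lambda=(30/\eta)\ln B,\qquad T=2Be^\lambda,\qquad N=B^2e^{\lambda+\ell}.$$

Then $T$ is an integer, $M=2BT$, and $N\le Me^\ell$. Let $I(G)$ be the space of real multiples of $G$ of degree less than $M$.

Call $I(G)$ *roundable* if it has an ordered basis of P-T-E polynomials, each within distance $N$ of the real span of its predecessors.

**LEMMA C.1.** *Every element of a roundable space is within distance $MN/2$ of a P-T-E polynomial of degree less than $M$.*

*Proof.* Let $w_1,\dots,w_r$ be the basis, and let $V$ be the span of $w_1,\dots,w_{r-1}$. Write $w_r=w+w'$ with $\|w\|\le N$ and $w'\in V$. Every element of the space has the form $kw_r+\alpha w+w''$ with $k\in\mathbb Z$, $|\alpha|\le1/2$ and $w''\in V$. Keep $kw_r$, discard $\alpha w$, and round $w''$ inductively. The total error is at most $rN/2$, and $r\le M$. ∎

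### C.1 An Initial Roundable Space

The power sums of orders $0,\dots,h-1$ of a subset of $\{0,\dots,B-1\}$ take at most $(B+1)^{h^2}$ joint values. For $h\ge10$, this is less than $2^B$, so two subsets have the same sums. Subtract their generating polynomials and divide by a signed power of $x$. By (1), we obtain a P-T-E polynomial $P_*$ with

$$P_*(0)=1,\qquad\deg P_*<B,\qquad\|P_*\|\le B.$$

Let $G_0$ be the monic greatest common divisor of the polynomials $P_*(x^q)$, $1\le q\le B$. It is divisible by $(x-1)^h$ and has degree less than $B$. If $G_0(\xi)=0$, then $\xi\ne0$, and $\xi,\xi^2,\dots,\xi^B$ are roots of $P_*$. Two of them coincide, so $\xi$ is a root of unity of order less than $B$. Since $G_0$ has rational coefficients, it is a product of polynomials $\Phi_d$ with $d<B$.

By Bézout's identity, any element of $I(G_0)$ can be written as $\sum_qR_q(x)P_*(x^q)$. For $q\ge2$, reduce $R_q$ modulo $P_*$ and absorb the difference into the term $q=1$. The terms with $q\ge2$ now have degree less than $B+B^2\le M$, so the term $q=1$ also has degree less than $M$.

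Hence $I(G_0)$ is spanned by the polynomials $x^iP_*(x^q)$ that it contains. Each has norm at most $B\le N$, so $I(G_0)$ is roundable.

### C.2 Removing a Cyclotomic Factor

Choose $G=\prod_d\Phi_d^{\nu_d}$ of least degree such that $(x-1)^h\mid G\mid G_0$ and $I(G)$ is roundable. Call $d$ *active* if $d>1$ and $\nu_d\ge1$, or if $d=1$ and $\nu_1>h$.

**LEMMA C.2.** *Every active $d$ satisfies*

$$\varphi(d)(\ell+\lambda\nu_d)<\sum_{e\ne d}\nu_e\ln|\mathrm{Res}(\Phi_d,\Phi_e)|.\tag{3}$$

*Proof.* Write $\nu=\nu_d$ and $G_1=G/\Phi_d$. Then $(x-1)^h\mid G_1$. Let $\zeta$ range over the primitive $d$-th roots of unity. Modulo $(x-\zeta)^\nu$, we have

$$G_1\equiv J_\zeta\,(x-\zeta)^{\nu-1},\qquad J_\zeta=\Phi_d'(\zeta)^{\nu-1}\prod_{e\ne d}\Phi_e(\zeta)^{\nu_e}\ne0.$$

The number $\Phi_d'(\zeta)$ divides $d$ in $\mathbb Z[\zeta]$. So the discriminant of $\mathbb Q(\zeta)$ has absolute value $\prod_\zeta|\Phi_d'(\zeta)|\le d^{\varphi(d)}$. The geometric mean $\Gamma$ of the numbers $|J_\zeta|$ therefore satisfies

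$$\ln\Gamma\le(\nu-1)\ln B+\frac1{\varphi(d)}\sum_{e\ne d}\nu_e\ln|\mathrm{Res}(\Phi_d,\Phi_e)|.\tag{4}$$

Apply Minkowski's theorem with $c_\zeta=B\Gamma/|J_\zeta|$, whose product is $B^{\varphi(d)}$. It gives a nonzero $R\in\mathbb Z[x]$ of degree less than $\varphi(d)$ such that $|R(\zeta)J_\zeta|\le B\Gamma$ for all $\zeta$. Define

$$W_i=G_1\cdot(x^iR\bmod\Phi_d),\qquad0\le i<\varphi(d).$$

These are P-T-E polynomials. Since $R$ is coprime to $\Phi_d$, they form a basis of $I(G_1)/I(G)$.

We next bound their distance from $I(G)$. Fix $\zeta$. For each root $\xi\ne\zeta$ of $G$, let $t_\xi$ be the order of $\xi/\zeta$, so that $2\le t_\xi<B^2$. Taking the roots with multiplicity, put

$$K_\zeta(x)=\prod_{\xi\ne\zeta}\frac{1+x+\cdots+x^{t_\xi-1}}{t_\xi},\qquad E_\zeta(x)=K_\zeta(x/\zeta)\Bigl(\frac{\zeta\,((x/\zeta)^T-1)}{T}\Bigr)^{\nu-1}.$$

We have $K_\zeta(1)=\|K_\zeta\|=1$. Hence $E_\zeta$ has the following properties:

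- $E_\zeta\equiv(x-\zeta)^{\nu-1}$ modulo $(x-\zeta)^\nu$;
- at every other root of $G$, it vanishes to at least the same order as $G$;
- $\|E_\zeta\|\le(2/T)^{\nu-1}$ and $\deg E_\zeta<B^3+BT\le M$.

It follows that $W_i-\sum_\zeta\zeta^iR(\zeta)J_\zeta E_\zeta$ is divisible by $G$ over $\mathbb C$. Taking real parts of the coefficients shows that $W_i$ is within distance $B^2\Gamma(2/T)^{\nu-1}$ of $I(G)$.

If this bound were at most $N$, appending the $W_i$ to the basis of $I(G)$ would make $I(G_1)$ roundable. That would contradict the choice of $G$. Therefore $B^2e^{\lambda+\ell}<B^2\Gamma(Be^\lambda)^{-(\nu-1)}$. Taking logarithms and using (4) gives (3). ∎

### C.3 A Maximum Principle

Put $\mu_d=\varphi(d)\nu_d$, and let $D<B$ be the largest $d$ with $\nu_d>0$. We insert the resultant formula into (3) and use $\varphi(dt)\ge\varphi(d)\varphi(t)$. For every active $d$, this gives

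$$\ell\varphi(d)+\lambda\mu_d<\sum_{t\mid d}\Lambda(t)\,\mu_{d/t}+\sum_{t\le D}\frac{\Lambda(t)}{\varphi(t)}\,\mu_{dt}.\tag{5}$$

The coefficients on the right sum to at most $5\ln D$. Indeed, $\sum_{t\mid d}\Lambda(t)=\ln d$, and since $\varphi(t)\ge t/2$ for prime powers,

$$\sum_{t\le D}\frac{\Lambda(t)}{\varphi(t)}\le\frac4D\sum_{t\le D}\Lambda(t)\Bigl\lfloor\frac Dt\Bigr\rfloor=\frac{4\ln D!}{D}\le4\ln D.$$

Because $\lambda>5\ln D$, inequality (5) shows that no active $d$ maximizes $\mu_d$. The maximum is positive, so it is attained at $d=1$, and $\nu_1=h$. In particular, $\nu_d\le\mu_d\le h$ for all $d$.

Suppose that $D>1$, and let $\mu^*=\max_{d>1}\mu_d$. In (5), $\mu_1$ occurs only in the term $t=d$ of the first sum. So every active $d$ satisfies

$$\ell\varphi(d)+\lambda\mu_d<(h+5\mu^*)\ln D.\tag{6}$$

At an index attaining $\mu^*$, this gives $\lambda\mu^*<6h\ln B$, and hence $5\mu^*<\eta h$. Substituting back into (6), we obtain

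$$\varphi(d)<(1+\eta)\,z\ln D\qquad\text{for all active } d.$$

Take $d=D$. Since $\varphi(D)/\ln D=D^{1-o(1)}$, we have $\ln D\le(1+\eta)\ln z$ once $z$ is large in terms of $\eta$. Hence $\varphi(d)\le(1+3\eta)z\ln z$ whenever $\nu_d>0$. This conclusion is trivial if $D=1$.

Let $\mathcal D$ consist of all divisors of the indices $d$ with $\nu_d>0$. It is $((1+3\eta)z\ln z)$-bounded, and $G\mid G_{\mathcal D}$. By Lemma C.1, every element of $I(G_{\mathcal D})$ is within distance $M^2e^{h/z}$ of a P-T-E polynomial of degree less than $M$.

### C.4 Extension to a Tree of Scales

We have $\deg G_{\mathcal D}<hB^2\le B^3$. Since $\mathcal D$ is closed under divisors, every power of a root of $G_{\mathcal D}$ is again a root, of multiplicity $h$. Hence $G_{\mathcal D}(x)\mid G_{\mathcal D}(x^q)$ for all $q\ge1$.

Write the given polynomial as $\sum_{q\in\mathcal T}V_q(x^q)$ with $\deg V_q<M$. Process the scales $q>1$ in decreasing order. If $q$ has parent $q/p$, let $R$ be the remainder of $V_q$ modulo $G_{\mathcal D}$. Subtract $R(x)$ from $V_q$, and add $R(x^p)$ to $V_{q/p}$. This preserves the total. It also preserves the degree bounds, because $\deg R(x^p)<B^4\le M$.

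At the end, $G_{\mathcal D}$ divides $V_q$, and hence $V_q(x^q)$, for every $q>1$. It divides the total, so it also divides $V_1$. Round each $V_q$ as in C.3, substitute $x^q$, and add the results. Substitution preserves norms and divisibility by $(x-1)^h$. The sum is thus a P-T-E polynomial supported on $X(\mathcal T)$, and the error is at most $|\mathcal T|M^2e^{h/z}$. ∎

## D. PROOF OF THEOREM 4.2

### D.1 A Filter for Roots of Unity

**LEMMA D.1.** *For $h$ large in terms of $\eta$, there is a real polynomial $U$ with $\deg U<M$, $U(0)=0$ and $\|U\|\le1+\eta/2$, such that $(x-1)^h\mid U-1$ and $\Phi_d^h\mid U$ for all $d\in\mathcal D\setminus\{1\}$.*

*Proof.* Let

$$K(x)=\sum_jk_jx^j=x\prod_{d\in\mathcal D\setminus\{1\}}\Bigl(\frac{1+x+\cdots+x^{d-1}}d\Bigr)^h.$$

Its coefficients are nonnegative and sum to 1, and its degree is at most $B^3$.

Give the real polynomials of degree less than $h$ the supremum norm $|\cdot|_\infty$ on $[0,B^4]$. By Markov's inequality, differentiation has operator norm at most $2h^2/B^4$. By Taylor's formula, a shift by $j\le B^3$ differs from the identity by at most $e^{2/h}-1\le3/h$ in operator norm. The same is then true of

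$$(\mathcal Kf)(t)=\sum_jk_jf(t+j).$$

Thus $\mathcal K$ is invertible, and its inverse has norm at most $(1-3/h)^{-1}$.

Every point of $[0,B^4]$ is within $1/2$ of an integer in that interval. Markov's inequality therefore also gives

$$(1-h^2/B^4)\,|f|_\infty\le\max_{i=0,\dots,B^4}|f(i)|.$$

For large $h$, the functional $f\mapsto(\mathcal K^{-1}f)(0)$ thus has norm at most $1+\eta/2$ with respect to this discrete maximum. By the Hahn–Banach theorem, it equals $\sum_{i=0}^{B^4}\alpha_if(i)$ for some reals with $\sum_i|\alpha_i|\le1+\eta/2$.

Put $U=K\cdot\sum_i\alpha_ix^i=\sum_ju_jx^j$. For $\deg f<h$, we have

$$\sum_ju_jf(j)=\sum_i\alpha_i(\mathcal Kf)(i)=f(0).$$

By (1), $(x-1)^h\mid U-1$. The remaining claims follow from the form of $K$ and from $B^3+B^4<M$. ∎

### D.2 Choosing the Scales

Put $b=\ln(3Y)$, $W=\eta\theta Y/b$ and $w=W/b$. The lower bound on $\theta$ gives $w\ge4b$ and $b\le\eta W$.

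For each prime $p\in\mathcal D$, let $p^*$ be its largest power in $\mathcal D$, and call $\ln p^*$ its *weight*. Since $p^*\le2Y$, each weight is at most $b$. Only primes up to $\sqrt Y+1$ can have $p^*\ne p$. For large $Y$, the total weight is therefore at most

$$\vartheta(Y+1)+(\sqrt Y+1)\,b\le(1+\eta)Y.$$

Place these primes, in increasing order, into groups $g_0,g_1,\dots,g_k$, where $k=\lfloor(1+\eta)Y/W\rfloor$. Close each group as soon as its weight reaches $W$. The last groups may be light or empty. Every group has weight at most $(1+\eta)W$. A prime $p\in g_i$ is preceded by at least $iw$ primes, so $p-1\ge iw$.

For $I\subseteq\{1,\dots,k\}$, let $q_I$ be the product of $p^*$ over the primes in $g_0$ and in the groups indexed by $I$. The *type* of $d\in\mathcal D$ is the set of $i\ge1$ such that $g_i$ contains a prime factor of $d$. Then $d\mid q_I$ if and only if $I$ contains the type of $d$.

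A type $\sigma$ satisfies $\prod_{i\in\sigma}(iw)\le Y$, and so $|\sigma|\le b$. For $Z\ge1$, at most $Z(1+\ln Z)^{s-1}$ tuples of $s$ positive integers have product at most $Z$. Summing over types gives

$$\sum_{|\sigma|\ge2}2^{|\sigma|}\le\sum_{s\ge2}\frac{2^sYb^{s-1}}{w^s}\le\frac{8Yb}{w^2}=\frac{8b^5}{\eta^2\theta^2Y}\le\frac\eta{2\theta}.\tag{7}$$

We now choose real coefficients $c_I$ such that

$$\sum_{I:\ d\mid q_I}c_I=1\qquad\text{for every } d\in\mathcal D.\tag{8}$$

Let $r=\lceil(1+2\eta)\theta k\rceil\le k$. Give coefficient $1/r$ to each of the $k$ cyclic intervals of length $r$ in $\{1,\dots,k\}$. Give coefficient $1-k/r\le0$ to the empty set. Coefficients assigned to the same set are added. Then (8) holds for types of size 0 or 1. For a larger type $\sigma$, its left side is some $\rho_\sigma\in[0,1]$.

For each such $\sigma$ and each $I\subseteq\sigma$, add $(1-\rho_\sigma)(-1)^{|\sigma\setminus I|}$ to $c_I$. By inclusion–exclusion, this raises the left side of (8) by $1-\rho_\sigma$ for type $\sigma$ and leaves it unchanged for all other types. So (8) now holds.

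By (7) and $\eta\le1/10$, the sum $\kappa$ of the positive coefficients satisfies

$$\kappa\le\frac kr+\frac\eta{2\theta}\le\frac1\theta\Bigl(\frac1{1+2\eta}+\frac\eta2\Bigr)\le\frac{1-\eta}\theta.\tag{9}$$

At most $k+1+\eta/(2\theta)\le3Y$ sets $I$ are used, and each has size at most $\max(r,b)$. For large $Y$, we have

$$(r+1)W\le(1+2\eta)(1+\eta)\theta Y+2W\le(1+4\eta)\theta Y$$

and $(b+1)W\le2\eta\theta Y$. Hence every set used satisfies

$$\ln q_I\le(|I|+1)(1+\eta)W\le(1+6\eta)\theta Y.$$

Join each of these $q_I$ to 1 by removing one prime factor at a time. The union of the chains is a tree of scales $\mathcal T$ with $|\mathcal T|\le1+3Y(1+6\eta)Y/\ln2\le8Y^2$.

### D.3 The Real Solution

Define $v(x)=1-\sum_Ic_IU(x^{q_I})$. It is supported on $X(\mathcal T)$, and $v(0)=1$.

Let $\zeta$ have order $d\in\mathcal D$, and work modulo $(x-\zeta)^h$. If $d\mid q$, then $U(x^q)\equiv1$. Otherwise, the order of $\zeta^q$ lies in $\mathcal D\setminus\{1\}$, and $U(x^q)\equiv0$. By (8), $v\equiv0$. Hence $G_{\mathcal D}\mid v$.

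Finally, (8) with $d=1$ gives $\sum_I|c_I|=2\kappa-1$. By (9),

$$\|v\|\le1+(2\kappa-1)(1+\eta/2)\le2\kappa(1+\eta/2)\le(2-\eta)/\theta.\qquad∎$$

## E. PROOF OF THEOREM 4.3

**Part (a).** For $n\ge h^C$, we have $\ln(nh)\le(1+1/C)\ln n$. If $C$ and $y$ are large in terms of $\varepsilon$, then $z'=h/\ln(nh)\ge3$, and the prime number theorem gives $\vartheta(z'\ln z')\ge(1-\varepsilon)y$. The claim follows from Corollary 3.1.1, since the height and the average degree are at least the geometric mean. For bounded $y$, the claim is trivial once $C$ is large.

**Part (b).** Let $\theta_0=1-1/\gamma_0$. Choose $\eta$ so that

$$(1+2\eta)\theta_0\le1,\qquad(1+6\eta)(1+3\eta)(1+2\eta)\le1+\varepsilon.$$

Choose a constant $z_0$ so that, for $z_1\ge z_0$ and large $h$, Algorithm 1 has $\theta_1\le\theta_0$ and Theorems 4.1 and 4.2 apply. Assume for now that $h$ is large, and run the algorithm with any $z_1\in[z_0,h]$.

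*The output is a design.* Each $P_s$ is a P-T-E polynomial supported on $X$, and $P_s(0)=s$. Since $|s-\tilde P_s(0)|\le\|\tilde P_s-sv\|$ and $\|P_*\|\le B$, we have $\|P_s-sv\|\le\Delta$. All multiplicities in Step 6 are therefore nonnegative.

By (1), the output sequences are $h$-equivalent. Put $n_0=\sum_j\beta_j\ge1$. Since $P_s(1)=0$, the sequence indexed by $s$ has length exactly $n_0+s$.

Because $v(1)=0$ and $v(0)=1$, we have $\sum_{j>0}\max(v_j,0)=\|v\|/2-1$. Hence

$$n_0+A\le\frac{A\|v\|}2+|X|(\Delta+1)\le\frac{A(1-\eta/2)}{\theta_1}+\frac{\eta A}2\le\frac A{\theta_1}.$$

It follows that $n_0/(n_0+A)\le1-\theta_1\le1/\gamma$, as required.

*Length and height.* We have $1/\theta_1\le Y\le2h\ln h$, $|\mathcal T|\le8Y^2$ and $|X|\le|\mathcal T|M$. The length is therefore at most $h^{C_0}e^{h/z_1}$, where $C_0$ depends only on $\eta$. The height satisfies

$$\ln L\le\ln M+(1+6\eta)\theta_1Y\le(1+6\eta)\theta Y+O(\ln h+\ln^5Y).\tag{10}$$

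Now take $z_1=\max\{z_0,\ h/(\ln n-C_0\ln h)\}$. For $C$ large, $\ln n-C_0\ln h\ge\max\{1,(1-\eta)\ln n\}$. So $z_1\le h$, the length is at most $n$, and $z_1\le\max\{z_0,z/(1-\eta)\}$. The last inequality gives $z_1\ln z_1\le(1+2\eta)y+O(1)$. Substituting into (10) proves (b) for large $h$.

For the finitely many remaining values of $h$, use one fixed design of larger order and ratio $\gamma_0$, and increase $C$. ∎

## F. PROOFS OF THEOREMS 5.1 AND 5.2

Fix $0<\varepsilon<1/4$. Every $(h+1,\gamma)$-pair is an $(h,\gamma)$-pair, so it suffices to test one value of $h$ on each side of the claimed threshold.

**Theorem 5.1.** Put $Z=\theta^{-1}\ln u$, and let $h=\lfloor(1\pm2\varepsilon)(\ln n)Z/\ln Z\rfloor$. The hypotheses give $\ln h=o(\ln n)$ and $\ln h=o(\ln u)$. Hence Theorem 4.3 eventually applies, with

$$\theta y=(1\pm2\varepsilon+o(1))\ln u,\qquad\ln^5y=o(\ln u).$$

With the plus sign, part (a) forces the height above $u$, because $(1-\varepsilon)(1+2\varepsilon)>1$. With the minus sign, part (b) gives a design of height below $u$, because $(1+\varepsilon)(1-2\varepsilon)<1$. Letting $\varepsilon\to0$ completes the proof. ∎

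**Theorem 5.2.** The volume of a pair is at most its length times its height. So Theorem 5.1 with $n=u=\lfloor\sqrt m\rfloor$ gives the lower bound on $H(m,\gamma)$.

For the upper bound, put $Z=\theta^{-1}\ln m$ and $h=\lceil(1+\varepsilon)\ln^2m/(4\theta\ln Z)\rceil$. Then $\ln h=o(\ln m)$. Suppose that an $(h,\gamma)$-pair has volume at most $m$, and let $n\le m$ be its length. The quantity $z'=h/\ln(nh)$ is at least $h/\ln(mh)$. It thus tends to infinity and satisfies $\ln z'\ge(1-o(1))\ln Z$.

The longer sequence has geometric mean at most $m/n$. By Corollary 3.1.1,

$$\ln(nh)\,\ln(m/n)\ge(1-o(1))\,\theta h\ln Z\ge(1+\varepsilon-o(1))\,\frac{\ln^2m}4.$$

The two factors on the left sum to $\ln(mh)=(1+o(1))\ln m$, so their product is at most $(1+o(1))\ln^2m/4$. This contradiction proves the formula for $H(m,\gamma)$.

Finally, fix $\gamma$ and $c>0$, and let $\ln m=c\sqrt{2\theta h\ln h}$. The formula gives $H(m,\gamma)=(c^2+o(1))h$. For large $h$, an $(h,\gamma)$-pair of volume at most $m$ therefore exists if $c>1$ and does not exist if $c<1$. ∎
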